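# i-SpaSP Revisited: Pruning Error Bounds via a Single Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Wolfe and Kyrillidis that the error of the structured pruning algorithm i-SpaSP decays polynomially in the number $s$ of retained neurons. The algorithm always holds the heaviest neurons it has examined, so we only need to control heavy neurons that it has never examined. Within $s+1$ iterations, some iteration finds no new ones, and a single exchange of coordinates then shows that they contribute little. The restricted isometry property enters only through its definition. The argument gives all of the original two-layer and multi-layer error bounds under a weaker assumption, with explicit constants and an explicit number of iterations.

## 1. Introduction

**Background.** Wolfe and Kyrillidis (2022) introduced i-SpaSP, a structured pruning algorithm modeled on the sparse recovery method CoSaMP (Needell and Tropp, 2009). Their main theorem concerns a two-layer ReLU network whose output weights have the restricted isometry property (RIP) and whose hidden representation is $p$-row-compressible, $0<p<1$. It states that, after sufficiently many iterations $t$, pruning to $s$ neurons leaves an output residual $V_t$ with

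$$\|V_t\|_F\le \mathcal O\!\left(\frac{s^{\frac12-\frac1p}\,p\,(2\sqrt s+1)}{1-p}\right).\tag{1}$$

Their proof follows the analysis of CoSaMP and imports four of its results about the RIP. It bounds the importance scores from above on one set and from below on another, estimates the loss from thresholding, converts between two residuals, and unrolls a recursion.

**This Work.** We prove (1) from two observations.

- *Thresholding loses nothing.* Neurons are thresholded by a fixed mass, so the active set is the heaviest one available among all neurons examined so far. The set of unexamined heavy neurons can only shrink, and it soon stalls.
- *One exchange controls what is missed.* Moving the missed entries onto selected neurons gives a second sparse vector that fits the residual almost as well. The RIP forces the two vectors to be close, so the moved entries are small.

The proof invokes no earlier result. It shows that $t\ge s$ suffices and that the constant in (1) does not depend on the weights or the width. For deep networks, it also removes the power of the width that Wolfe and Kyrillidis identified as an artifact of their proof and left to future work.

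## 2. Preliminaries

**Notation.** For a vector or matrix $A$, $\|A\|_1$ is the sum of the absolute values of all entries, and $A|_{\mathcal G}$ is $A$ with its entries (for a matrix, its rows) outside $\mathcal G$ set to zero. The vector of row sums is $\mu(A)=A\mathbf 1$, so $\mu(WA)=W\mu(A)$. A vector is $s$-sparse if it has at most $s$ non-zero entries. A matrix $A$ is *$p$-row-compressible with magnitude $R$* if, for every $i$, the $i$-th largest entry of $|\mu(A)|$ is at most $Ri^{-1/p}$. Throughout, $0<p<1$.

**Network Architecture.** On a dataset $X$ with $B$ columns, a two-layer network has hidden representation $H=\sigma(W^{(0)}X)\in\mathbb R^{d\times B}$ and output $WH$, where $\sigma$ is the ReLU and $W=W^{(1)}$. We use only that $H$ is entrywise non-negative. Set $h=\mu(H)$. We call $h_i$ the *mass* of neuron $i$ and write $h(\mathcal G)=\sum_{i\in\mathcal G}h_i$. Multi-layer networks are defined in Section 5.

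## 3. Related Work

**Provable Pruning.** Error guarantees for pruning have been obtained from coresets (Baykal et al., 2018), greedy forward selection (Ye et al., 2020), and approximate sparsity of the weights (Yang et al., 2022). These concern other algorithms. The only earlier analysis of i-SpaSP that we know is that of Wolfe and Kyrillidis (2022). The algorithm, the setting, and the plan of inducting over layers are theirs.

**Greedy Selection.** Our Lemma 1 is an identification inequality of the type introduced for CoSaMP by Needell and Tropp (2009) and sharpened by Foucart (2012) and Song et al. (2013, Lemma 7). The sharpened versions have a better contraction factor than ours, but first require operator bounds for restrictions of $W^\top W-I$ and $W^\top$. We instead compare squared residuals using the RIP inequalities directly, as Garg and Khandekar (2009) do for hard thresholding. Exchanges of coordinates are familiar from pursuit with replacement (Jain et al., 2011), although ours occurs only in the proof.

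Measuring progress by the missed part of the signal follows Dai and Milenkovic (2009). Counting newly found indices is standard for orthogonal matching pursuit (Tropp, 2004), and iteration bounds linear in $s$ are known for thresholding methods (Needell and Tropp, 2009; Bouchot et al., 2016).

## 4. Methodology

We recall the algorithm, which prunes from $d$ to $s$ neurons, $1\le s<d$.

> **Algorithm 1: i-SpaSP on $(W,H)$** (Wolfe and Kyrillidis, 2022).
> Set $\mathcal S_0=\emptyset$ and $V_0=WH$. For $t=1,2,\dots$:
>
> **Step I.** Let $\mathcal T$ index the $2s$ largest entries of $y=\mu(W^\top V_{t-1})$. Set $\Omega_t=\{j\in\mathcal T:y_j\ne0\}$.
>
> **Step II.** Let $\mathcal S_t$ be the support of the $s$ largest entries of $h|_{\Omega_t\cup\mathcal S_{t-1}}$.
>
> **Step III.** Set $V_t=W(H-H|_{\mathcal S_t})$.

Ties may be broken arbitrarily. We may assume $d\ge2s$. Otherwise Step I takes every index, and replacing $W$ by $\operatorname{diag}(W,I_{2s-d})$ while appending zero rows to $H$ preserves the run, the errors, and Assumption 1 below. We need one property of each of the first two steps.

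**Estimating Importance.** An index outside $\Omega_t$ either lies outside $\mathcal T$ or has score zero. Hence

$$y_i\le|y_j|\qquad\text{for all } i\notin\Omega_t,\ j\in\mathcal T.\tag{2}$$

This holds whether "largest" refers to value or to magnitude, so the proof covers both conventions.

**Merging and Pruning.** Let $\mathcal C_t=\Omega_1\cup\dots\cup\Omega_t$ be the set of neurons examined so far, with $\mathcal C_0=\emptyset$. When Step II discards a neuron $i$ of positive mass, it keeps $s$ neurons of mass at least $h_i$. Active neurons are always candidates in the next iteration, so every later active set also consists of $s$ neurons of mass at least $h_i$. Therefore

$$\mathcal S_t\text{ has maximum mass among the subsets of }\mathcal C_t\text{ of size at most }s.\tag{3}$$

## 5. Theoretical Results

Appendix A contains the proofs not given here. Wolfe and Kyrillidis (2022) impose the following condition on all $4s$-sparse vectors. We need it only for $2s$-sparse ones.

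**Assumption 1** (RIP; Candès and Tao, 2005). *Every $2s$-sparse $x$ satisfies $0.9\|x\|_2^2\le\|Wx\|_2^2\le1.1\|x\|_2^2$.*

We first bound the part of a sparse vector that Step I can miss.

**Lemma 1.** *Let Assumption 1 hold, let $x\ge0$ be $s$-sparse, and let $e$ be arbitrary. If Step I selects $\Omega$ from $y=W^\top W(x+e)$, then*

$$\|x|_{\Omega^c}\|_2\le\tfrac13\|x\|_2+2\|e\|_1.$$

Together with (3), this controls both the hidden residual and the output residual.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal D$ be any set of at most $s$ neurons, and put $\varepsilon=h(\mathcal D^c)$. Define $\theta_t=3^{-t}$ for $t<s$ and $\theta_t=0$ for $t\ge s$. Then, for all $t\ge0$,*

$$\|\mu(H-H|_{\mathcal S_t})\|_2\le\theta_t\|h\|_2+4\varepsilon,\qquad\|V_t\|_F\le\sqrt{1.1}\,\big(\theta_t\|h\|_2+4\varepsilon\big).$$

The original per-iteration bounds are stated for a decomposition $H=Z+E$ in which $Z$ has at most $s$ non-zero rows. They are $(0.444)^t\|h\|_2+(14+7/\sqrt s)\|\mu(E)\|_1$ for the hidden residual and $\|W\|_F$ times this for the output. Both follow by taking $\mathcal D$ to be the row support of $Z$, since then $\varepsilon\le\|\mu(E)\|_1$, while $\|W\|_F\ge\sqrt{0.9d}>\sqrt{1.1}$.

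Choosing $\mathcal D$ optimally gives the main theorem.

**Theorem 3.** *Let Assumption 1 hold, and let $H$ be $p$-row-compressible with magnitude $R$. For every $t\ge s$,*

$$\|V_t\|_F\le4.2\,R\,\frac{s^{1-\frac1p}}{\frac1p-1}.$$

*Proof.* Let $\mathcal D$ consist of $s$ heaviest neurons. The usual integral comparison gives

$$h(\mathcal D^c)\le R\sum_{i>s}i^{-1/p}\le R\int_s^\infty u^{-1/p}\,du=R\,\frac{s^{1-\frac1p}}{\frac1p-1}.\tag{4}$$

Now apply Theorem 2, noting that $\theta_t=0$ and $4\sqrt{1.1}<4.2$. ∎

This bound is at most $2.1R$ times the expression inside (1), so (1) follows.

We next consider a network with $L$ hidden layers of width $d$. Its hidden representations are $H^{(0)}=\sigma(W^{(0)}X)$ and $H^{(\ell)}=\sigma(W^{(\ell)}H^{(\ell-1)})$ for $1\le\ell<L$, and its output is $W^{(L)}H^{(L-1)}$.

The layers are pruned in order, starting from $G^{(0)}=H^{(0)}$. At layer $\ell$, we run $t$ iterations of Algorithm 1 on $(W^{(\ell+1)},G^{(\ell)})$ and let $P^{(\ell)}$ be $G^{(\ell)}$ with the discarded rows set to zero. The next hidden layer, if there is one, becomes $G^{(\ell+1)}=\sigma(W^{(\ell+1)}P^{(\ell)})$. The dense and pruned outputs then differ by $V_t^{(L)}=W^{(L)}(H^{(L-1)}-P^{(L-1)})$.

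**Theorem 4.** *Suppose that $W^{(1)},\dots,W^{(L)}$ satisfy Assumption 1 and that the dense representations $H^{(0)},\dots,H^{(L-1)}$ are $p$-row-compressible with magnitude $R$. For every $t\ge s$,*

$$\|V_t^{(L)}\|_F\le\sqrt{1.1}\cdot5^L\,R\,\Bigg(\prod_{j=1}^{L-1}\|W^{(j)}\|_1\Bigg)\frac{s^{1-\frac1p}}{\frac1p-1}.$$

In our notation, the original multi-layer bound, which treats $R$ as a constant, is

$$\mathcal O\Bigg(\sum_{i=1}^L\Big(14+\frac7{\sqrt s}\Big)^{L-i+1}\|W^{(L)}\|_F\Bigg(\prod_{j=1}^{L-i}\|W^{(j)}\|_1\Bigg)\frac{d^{\frac{L-i}2}s^{1-\frac1p}}{\frac1p-1}\Bigg).$$

The bound in Theorem 4 is at most $R$ times the $i=1$ summand, so it implies this one. It keeps the product of weight norms but drops the factors $\|W^{(L)}\|_F$ and $d^{(L-1)/2}$.

## 6. Conclusion

The error bounds for i-SpaSP follow from one exchange inequality and the fact that the algorithm keeps the heaviest neurons it has seen. The second fact has no analogue in CoSaMP, which thresholds changing estimates of an unknown signal. This is why most of the CoSaMP analysis can be dropped here. Like the original theorems, ours assume a fixed dataset. Resampling a mini-batch at each iteration changes the masses and would require a further argument.

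## References

- C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, and D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. arXiv:1804.05345, 2018.
- J.-L. Bouchot, S. Foucart, and P. Hitczenko. Hard thresholding pursuit algorithms: Number of iterations. *Applied and Computational Harmonic Analysis*, 41(2):412–435, 2016.
- E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12):4203–4215, 2005.
- W. Dai and O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. *IEEE Transactions on Information Theory*, 55(5):2230–2249, 2009.
- S. Foucart. Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants. In *Approximation Theory XIII: San Antonio 2010*, pages 65–77. Springer, 2012.
- R. Garg and R. Khandekar. Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property. In *ICML*, 2009.
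- P. Jain, A. Tewari, and I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774, 2011.
- D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26(3):301–321, 2009.
- C.-B. Song, S.-T. Xia, and X.-J. Liu. Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. arXiv:1309.6073, 2013.
- J. A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242, 2004.
- C. R. Wolfe and A. Kyrillidis. i-SpaSP: Structured neural pruning via sparse signal recovery. In *Learning for Dynamics and Control*, PMLR 168:248–262, 2022. arXiv:2112.04905.
- W. Yang, G. Wang, J. Ding, and Y. Yang. A theoretical understanding of neural network compression from sparse linear approximation. arXiv:2206.05604, 2022.
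- M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, and Q. Liu. Good subnetworks provably exist: Pruning via greedy forward selection. In *ICML*, pages 10820–10830, 2020.

## Appendix A. Main Proofs

Under Assumption 1, each column of $W$ has norm at most $\sqrt{1.1}$. Splitting any vector or matrix $A$ into its individual entries and applying the triangle inequality gives

$$\|WA\|_F\le\sqrt{1.1}\,\|A\|_1.\tag{5}$$

### A.1 Proof of Lemma 1

The set $\mathcal T\setminus\operatorname{supp}(x)$ has at least $s$ elements. Form $x'$ from $x$ by moving each non-zero entry $x_i$ with $i\notin\Omega$ to a distinct index $j$ in this set and giving it the sign of $y_j$ (positive if $y_j=0$). Then $x'$ is $s$-sparse, and

$$\|x'\|_2=\|x\|_2,\qquad\|x-x'\|_2=\sqrt2\,\|x|_{\Omega^c}\|_2,\qquad\langle x'-x,y\rangle\ge0.$$

The last inequality holds by (2), because each move replaces a term $x_iy_i$ by $x_i|y_j|$.

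Put $v=W(x+e)$, so that $y=W^\top v$. Expanding the squares and applying Assumption 1 to $x$ and $x'$ gives

$$\|v-Wx'\|_2^2-\|v-Wx\|_2^2=\|Wx'\|_2^2-\|Wx\|_2^2-2\langle x'-x,y\rangle\le0.2\|x\|_2^2.\tag{6}$$

Consequently,

$$\sqrt{1.8}\,\|x|_{\Omega^c}\|_2\overset{i)}{\le}\|W(x-x')\|_2\le\|v-Wx\|_2+\|v-Wx'\|_2\overset{ii)}{\le}2\|We\|_2+\sqrt{0.2}\,\|x\|_2,$$

where $i)$ is Assumption 1 for the $2s$-sparse vector $x-x'$, and $ii)$ uses (6) and $v-Wx=We$. Bound $\|We\|_2$ by (5) and divide by $\sqrt{1.8}$. ∎

### A.2 Proof of Theorem 2

Partition the neurons into the active set $\mathcal S_t$, the unexamined part $\mathcal M_t=\mathcal D\setminus\mathcal C_t$ of $\mathcal D$, and the remainder $\mathcal N_t$. By (3), $h(\mathcal S_t)\ge h(\mathcal D\cap\mathcal C_t)$. Hence $h(\mathcal S_t)+h(\mathcal M_t)\ge h(\mathcal D)$, which says that $h(\mathcal N_t)\le\varepsilon$.

Let $a_t=\|h|_{\mathcal M_t}\|_2$. Iteration $t+1$ uses the scores $y=W^\top W(h|_{\mathcal M_t}+h|_{\mathcal N_t})$, and $\mathcal M_{t+1}=\mathcal M_t\setminus\Omega_{t+1}$. Lemma 1 therefore gives

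$$a_{t+1}\le\tfrac13a_t+2\varepsilon.\tag{7}$$

The sets $\mathcal M_0\supseteq\mathcal M_1\supseteq\cdots$ have at most $s$ elements, so $\mathcal M_{k+1}=\mathcal M_k$ for some $k\le s$. Then (7) gives $a_k\le3\varepsilon$, and so $a_t\le a_k\le3\varepsilon$ for all $t\ge s$. For $t<s$, induction on (7) gives $a_t\le3^{-t}\|h\|_2+3\varepsilon$. In both cases, $a_t\le\theta_t\|h\|_2+3\varepsilon$.

The first claim follows from $\|\mu(H-H|_{\mathcal S_t})\|_2\le a_t+h(\mathcal N_t)\le a_t+\varepsilon$. For the second,

$$\|V_t\|_F=\big\|W(H|_{\mathcal M_t})+W(H|_{\mathcal N_t})\big\|_F\overset{i)}{\le}\sqrt{1.1}\,\big(\|H|_{\mathcal M_t}\|_F+\|H|_{\mathcal N_t}\|_1\big)\overset{ii)}{\le}\sqrt{1.1}\,(a_t+\varepsilon),$$

where $i)$ applies Assumption 1 to the $s$-sparse columns of $H|_{\mathcal M_t}$ and (5) to $H|_{\mathcal N_t}$, and $ii)$ holds because row $i$ of the non-negative matrix $H$ has $\ell_1$ norm $h_i$, hence $\ell_2$ norm at most $h_i$. ∎

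### A.3 Proof of Theorem 4

Let $\varepsilon$ be the right-hand side of (4), and put $\tau_\ell=\varepsilon+\|H^{(\ell)}-G^{(\ell)}\|_1$, so that $\tau_0=\varepsilon$. If $\mathcal D$ indexes $s$ heaviest rows of $H^{(\ell)}$, then (4) gives $\|G^{(\ell)}|_{\mathcal D^c}\|_1\le\tau_\ell$. Applying Theorem 2 to the non-negative matrix $G^{(\ell)}$ yields

$$\|\mu(G^{(\ell)}-P^{(\ell)})\|_2\le4\tau_\ell,\qquad\|W^{(\ell+1)}(G^{(\ell)}-P^{(\ell)})\|_F\le4\sqrt{1.1}\,\tau_\ell.\tag{8}$$

Since $G^{(\ell)}-P^{(\ell)}$ is non-negative, each of its rows has $\ell_1$ norm at most $4\tau_\ell$. Each row of $H^{(\ell)}-P^{(\ell)}$ thus has $\ell_1$ norm at most $(\tau_\ell-\varepsilon)+4\tau_\ell$. For $0\le\ell<L-1$,

$$\tau_{\ell+1}\overset{i)}{\le}\varepsilon+\|W^{(\ell+1)}(H^{(\ell)}-P^{(\ell)})\|_1\overset{ii)}{\le}\varepsilon+\|W^{(\ell+1)}\|_1(5\tau_\ell-\varepsilon)\overset{iii)}{\le}5\|W^{(\ell+1)}\|_1\,\tau_\ell,$$

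where $i)$ holds because $\sigma$ is 1-Lipschitz, $ii)$ uses $\|WA\|_1\le\sum_{i,k}|W_{ik}|\,\|A_{k,:}\|_1$, and $iii)$ uses $\|W^{(\ell+1)}\|_1\ge\|W^{(\ell+1)}\|_F\ge\sqrt{0.9d}>1$. Finally, by (5) and (8),

$$\begin{aligned}\|V_t^{(L)}\|_F&\le\|W^{(L)}(H^{(L-1)}-G^{(L-1)})\|_F+\|W^{(L)}(G^{(L-1)}-P^{(L-1)})\|_F\\&\le5\sqrt{1.1}\,\tau_{L-1}\le\sqrt{1.1}\cdot5^L\,\varepsilon\prod_{j=1}^{L-1}\|W^{(j)}\|_1.\qquad\blacksquare\end{aligned}$$
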